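# Sharp Sampling Exponents for Orientation-Invariant $\ell_p$-Schatten-$q$ Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor $\ell_p$-Schatten-$q$ quasi-norm of Wang et al. (2026) uses an exponent $q$ within each frequency slice and an exponent $p$ across slices. Its authors ask what the second exponent contributes. We answer this for the orientation-invariant form of the quasi-norm, on $d\times\cdots\times d$ tensors of any fixed order $K\ge3$ with real orthogonal transforms. Consider tensors whose transformed slices, in all orientations, have a fixed rank $r$ and comparable nonzero singular values. For every $(p,q)\in(0,1]^2$ we find an explicit exponent $\omega$ such that, up to logarithmic factors, $d^\omega$ Gaussian measurements are necessary and sufficient for exact recovery by global minimization of the quasi-norm. The exponent is at least $2$ whenever $p\le q$, and tends to $1$ as $q\to0$ with $p$ fixed. For $K=3$ the dependence on $r$ is also sharp: $(p,q)=(1,\frac12)$ needs about $r^{5/3}d^{4/3}$ measurements, against $rd^2$ for every $p=q$. We also determine the Gaussian minimax risk over the quasi-norm ball up to logarithms, on an explicit range of radii. No efficient algorithm is claimed.

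## 1. Introduction

The tensor Singular Value Decomposition (t-SVD) transforms one mode of a tensor and treats the resulting frequency slices as matrices (Kernfeld et al., 2015). Minimizing the Tubal Nuclear Norm (TNN) recovers a $d\times d\times d$ tensor of tubal rank $r$ from $O(rd^2)$ Gaussian measurements (Lu et al., 2018). Since the choice of mode is arbitrary, several models add up the TNNs of all orientations (Wang et al., 2020; Zheng et al., 2020). Sums of convex penalties, however, generally need as many measurements as their best single term (Mu et al., 2014; Oymak et al., 2015).

**Dual Spectral Sparsity in All Orientations.** Wang et al. (2026) replace TNN by an $\ell_p$ sum of Schatten-$q$ quasi-norms. Their Appendix E.11 sums this penalty over all orientations. Their experiments mostly take $q$ just above $p$, and they leave open how much frequency weighting adds to shrinkage within slices. We show that, once all orientations are used, it changes the power of $d$ in the sample complexity. The gain lies on the side $p>q$.

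**Main Research Questions.**

**RQ1 (Modeling):** *How large is the unit ball of the orientation-invariant quasi-norm?*

**RQ2 (Estimation):** *How accurately can its elements be estimated in Gaussian noise?*

**RQ3 (Recovery):** *How many measurements does minimization of the quasi-norm need, as a function of $(p,q)$?*

**Contributions.**

- **Metric entropy (RQ1).** We bound the entropy of the ball for all $K,p,q$ (Theorem 3.3). The proof encodes any tensor whose slices are approximately of low rank in all orientations, without an incoherence assumption.

- **Minimax rates (RQ2).** We give upper and lower bounds that match up to logarithms (Theorem 4.1). They cover all nontrivial radii for $K=3$, and an explicit initial range for $K\ge4$.

- **Sampling exponents (RQ3).** Our main result gives the recovery threshold $d^\omega$, up to logarithms, for well-conditioned tensors of fixed rank and all $K,p,q$ (Theorem 5.1).

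*Table 1.* Values of $\omega$.

| $(p,q)$ | $(1,1)$ | $(0.80,0.81)$ | $(0.50,0.51)$ | $(\frac12,\frac12)$ | $(1,\frac12)$ | $(1,\frac14)$ |
|---|---|---|---|---|---|---|
| $K=3$ | $2$ | $2$ | $2$ | $2$ | $4/3$ | $8/7$ |
| $K=4$ | $3$ | $\approx2.53$ | $\approx2.03$ | $2$ | $14/9$ | $62/49$ |

Section 2 fixes notation, and Sections 3–5 state the results. Related work and all proofs are in the appendix.

## 2. Notations and Preliminaries

**Notations.** Tensors are real, of order $K\ge3$ and side $d\ge3$. Modes are labeled $0,\dots,K-1$, modulo $K$. A mode-$a$ fiber is obtained by fixing all indices except $i_a$. We write $\|\cdot\|$ for the Frobenius norm and $\|A\|_{S_q}=(\sum_j\sigma_j(A)^q)^{1/q}$. The number of Frobenius balls of radius $\delta$ needed to cover a set $T$ is $N(T,\delta)$. Constants $C,c>0$ depend only on $K,p,q$, and on the condition number $L$ where it appears.

**The t-SVD in All Orientations.** Fix an orthogonal transform $M_a$ for each mode. Orientation $a$ applies $M_a$ along mode $a$ and fixes a frequency $i_a=i$. The resulting *slice* $X_{a,i}$ is the matrix with rows indexed by $i_{a+1}$ and columns by the other $K-2$ indices. These are the frontal slices of the unfoldings of Wang et al. (2020), with the modes numbered in reverse.

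Orthogonal transforms of the other modes do not change the singular values of $X_{a,i}$. We may therefore apply all $K$ transforms at once. This preserves Gaussian noise and Gaussian measurements, so from now on every $M_a$ is the identity.

## 3. Modeling Dual Spectral Sparsity in All Orientations

**Definition 3.1** (Orientation-invariant quasi-norm; Wang et al., 2026). For $p,q\in(0,1]$, let
$$\|X\|_{p,q}=\Big(\sum_{a=0}^{K-1}\sum_{i=1}^d\|X_{a,i}\|_{S_q}^p\Big)^{1/p},\qquad \mathbf B=\{X:\|X\|_{p,q}\le1\}.$$

Fixed positive weights on the orientations would change only the constants below.

**Definition 3.2** (Exponents). Put
$$\alpha=\frac2p-1,\qquad\beta=\frac2q-1,\qquad\gamma=\frac\alpha\beta,$$
so that $\gamma<1$ exactly when $p>q$. Define
$$g=\begin{cases}0,&\gamma\ge1,\\ 1-\gamma,&\gamma<1,\ K=3,\\[2pt] \dfrac{(1-\gamma)^{K-1}}{1-\gamma(1-\gamma)^{K-4}},&\gamma<1,\ K\ge4,\end{cases}$$
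and
$$\kappa=\max\Big\{2-g,\ \frac{K\gamma}{1+\gamma}\Big\},\qquad\omega=\max\Big\{\kappa,\ K+1-\frac2q\Big\}.$$

Call a pair of real numbers $(s,r)$ *admissible* if $1\le r\le s\le d$ and either $r=1$ or $s=d$. Write
$$u(s,r)=s^\alpha r^\beta,\qquad H(s,r)=r^K(s/r)^\kappa .$$
Here $\sqrt u$ is the $\ell_p(S_q)$ quasi-norm, in one orientation, of a unit tensor with $s$ active slices of rank $r$ and equal singular values.

**Theorem 3.3** (Complexity of the Unit Ball). *Let $(s,r)$ be admissible, $u=u(s,r)$ and $H=H(s,r)$.*

**I.** $\log N(\mathbf B,Cu^{-1/2})\le CH\log^{K+3}d$.

**II.** *If $r=1$ or $K=3$, there is a coordinate subspace of dimension at least $cH$ on which $\|X\|_{p,q}^2\le Cu\|X\|^2$.*

## 4. Estimation under Dual Spectral Sparsity in All Orientations

We observe $Y=X^*+\sigma G$, where $G$ has independent standard Gaussian entries. With $n$ independent copies, $\sigma^2$ becomes $\sigma^2/n$. Let
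$$\mathfrak M(R)=\inf_{\hat X}\ \sup_{\|X^*\|_{p,q}\le R}\mathbb E\|\hat X-X^*\|^2 .$$

**Theorem 4.1** (Minimax Rates). *Let $1\le R^2/\sigma^2\le d^{K+\alpha+\beta}$, and let $(s,r)$ be the admissible pair with $u(s,r)H(s,r)=R^2/\sigma^2$. Then*
$$\mathfrak M(R)\le C\sigma^2H(s,r)\log^{K+3}d .$$
*If $K=3$, or if $R^2/\sigma^2\le d^{\alpha+\kappa}$, then also $\mathfrak M(R)\ge c\sigma^2H(s,r)$.*

For $1\le R^2/\sigma^2\le d^{\alpha+\kappa}$ the rate is thus $\sigma^2(R^2/\sigma^2)^{\kappa/(\alpha+\kappa)}$, and $d$ enters only through logarithms.

## 5. Recovery by $\ell_p$-Schatten-$q$ Minimization

Let $\mathcal A$ be an $m\times d^K$ standard Gaussian matrix, acting on vectorized tensors. Consider
$$\min_X\ \|X\|_{p,q}\quad\text{subject to}\quad\mathcal AX=\mathcal AX^*.\tag{1}$$

Call $X^*$ *$(r,L)$-regular* if all its $Kd$ slices have rank $r$, with nonzero singular values in a common interval $[\theta,L\theta]$, $\theta>0$. For $r\le d/K$, an example with $L=1$ is $\sum_{i\in\mathbb Z_d}\sum_{t=0}^{r-1}\bigotimes_a e_{i+at}$. Dense examples are sums of $r$ rank-one tensors whose factors in each mode are orthogonal $\pm1$ vectors.

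**Theorem 5.1** (Sampling Threshold). *Let $K\ge3$, $p,q\in(0,1]$, $L\ge1$, and let $1\le r\le d$ be an integer. Put $m_*=r^K(d/r)^\omega$.*

**I.** *If $m\ge Cm_*\log^{K+5}d$, then with probability at least $1-e^{-cm}$ every $(r,L)$-regular $X^*$ is the unique minimizer of (1).*

**II.** *If $0<\delta<1$ and $m\ge C\delta^{-2}m_*\log^{K+5}d$, then with probability at least $1-e^{-cm}$ the following holds. For every $X^*$ whose slices all have rank at most $r$, every minimizer satisfies $\|\hat X-X^*\|\le\delta\|X^*\|$.*

**III.** *Put $m_0=m_*$ if $K=3$, and $m_0=d^\omega$ if $K\ge4$. Fix any $(r,L)$-regular $X^*$. If $m\le cm_0$, then with probability at least $1-2e^{-cm_0}$ every minimizer satisfies $\|\hat X-X^*\|>\|X^*\|/(2L)$.*

**Third-order tensors.** Here $\omega=\kappa$, because $3-\beta\le\min\{2,1+1/\beta\}$ and $1/\beta\le\gamma$. Up to logarithms, the threshold is
$$m_*=\begin{cases}r^{2-\gamma}d^{1+\gamma},&\gamma\le1,\\ rd^2,&1\le\gamma\le2,\\ (rd^\gamma)^{3/(1+\gamma)},&\gamma\ge2.\end{cases}$$
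The penalty improves on the exponent of TNN if and only if $p>q$. Decreasing $p$ and $q$ along the diagonal $p=q$ gives no such improvement.

**Three ways to fail.** Each term of $\omega$ corresponds to a family of tensors that can fit the measurements with a small quasi-norm.

- The term $K+1-2/q$ comes from small tensors spread over all entries.
- The term $K\gamma/(1+\gamma)$ comes from a dense subcube.
- The term $2-g$ comes from thin supports with a few slices of high rank.

A slice of rank $k$ with unit singular values costs $k^{p/q}$. Taking $p>q$ makes this cost superlinear, which limits the third family.

## 6. Conclusion

For the orientation-invariant quasi-norm, the frequency exponent changes the order of the sample complexity. On well-conditioned tensors of fixed rank, every choice $p\le q$ needs at least order $d^2$ Gaussian measurements. For $p=1$ and small enough $q$, order $d^{1+\varepsilon}$ suffices, at every fixed tensor order.

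**Limitations and Open Questions.** (**i**) Theorem 5.1 concerns global minimizers, and the estimator in Theorem 4.1 searches a net. We give no guarantee for the reweighted ADMM solver. (**ii**) For $K\ge4$, the two sides of Theorem 5.1 differ by $r^{K-\omega}$ as well as by logarithms. (**iii**) Entrywise sampling is not treated, so our results do not contradict the completion experiments of Wang et al. (2026).

# Appendix

## A. Comparison with Prior Work

**Tensor Recovery Methods.** The guarantees of Lu et al. (2018) and the recent noisy-recovery analysis of Liu et al. (2026) use one orientation. Wang et al. (2020) prove error bounds for convex multi-orientation penalties in robust decomposition. For $p=q=1$, Theorem 5.1(III) is an instance of the barrier of Mu et al. (2014) and Oymak et al. (2015). Karam (2026) compares notions of tensor rank under bounds on the ranks of slices. We know of no published guarantee below $rd^2$ measurements for a t-SVD penalty on the tensors considered here.

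**Double Sparse Structures.** Wang et al. (2026) obtain single-orientation entropy bounds from Edmunds & Netrusov (2014) and Hinrichs et al. (2017). That approach treats slices as disjoint groups. In our setting every entry lies in $K$ slices, and the gain comes from this overlap.

**Borrowed Ideas.** We use importance sampling of columns (Frieze et al., 2004; Drineas et al., 2008), sampling with shared randomness (Broder, 1997), an energy-increment argument (Frieze & Kannan, 1999), and Maurey's empirical method (Pisier, 1981). The supports in Appendix D.3 are modeled on worst-case instances for joins with degree constraints (Abo Khamis et al., 2017).

## B. Additional Preliminaries

Since $\sigma_{k+1}(A)\le(k+1)^{-1/q}\|A\|_{S_q}$,
$$\sum_{j>k}\sigma_j(A)^2\le(k+1)^{-\beta}\|A\|_{S_q}^2.\tag{2}$$
For at most $n$ matrices of rank at most $k$, Hölder's inequality gives
$$\Big(\sum_i\|A_i\|_{S_q}^p\Big)^{2/p}\le n^\alpha k^\beta\sum_i\|A_i\|^2.\tag{3}$$

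We use the quasi-triangle inequality and Mirsky's inequality $\sum_j(\sigma_j(A)-\sigma_j(B))^2\le\|A-B\|^2$. We also use the following standard facts (Vershynin, 2018; Massart, 2007).

**(T1)** (Dudley) For a subset $T$ of the unit sphere, $w(T):=\mathbb E\sup_{X\in T}\langle G,X\rangle\le C\int_0^1\sqrt{\log N(T,t)}\,dt$.

**(T2)** (Gordon) If also $w(T)\le\sqrt m/4$, then $\ker\mathcal A$ misses $T$ with probability at least $1-e^{-cm}$.

**(T3)** For $m\le h$, the least singular value of an $m\times h$ standard Gaussian matrix is at least $\sqrt h-\sqrt m-t$. A standard Gaussian vector in $\mathbb R^m$ has norm at most $\sqrt m+t$. Each statement fails with probability at most $e^{-t^2/2}$.

**(T4)** Least squares over a finite set $F$ has risk at most $C(\operatorname{dist}(X^*,F)^2+\sigma^2\log(2|F|))$. For $\tau\le\sigma$, the minimax risk over $[-\tau,\tau]^h$ is at least $ch\tau^2$.

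## C. Covering Tensors with Nearly Low-Rank Slices

In this appendix tensors have format $n_0\times\cdots\times n_{K-1}$, with $n_a\le d$. Given positive integers $r_a$, put
$$e(X)^2=\sum_a\sum_i\sum_{j>r_a}\sigma_j(X_{a,i})^2 .$$
For distinct modes $a,c$, define the following, with products taken in cyclic order:
$$(\varrho_{c,a},\,r'_{c,a})=\begin{cases}(r_cr_{c+1}\cdots r_{a-1},\ r_{c-1}),&c\ne a+1,\\ (r_cr_{c+1}\cdots r_{a-2},\ r_{a-1}),&c=a+1,\end{cases}$$
$$W_{c,a}=\varrho_{c,a}\big(n_cr'_{c,a}+n_cr_{a-1}+n_{a-1}r_{a-1}\big),\qquad\Gamma_c=n_c\prod_{b\ne c-1}r_b .$$

**Proposition C.1.** *Suppose that a set $\mathcal S$ of modes and a number $W$ satisfy the following conditions.*

*(a) For each $a\notin\mathcal S$, either $n_an_{a-1}r_{a-1}\le W$, or $(n_a+n_{a-1}r_{a-1})n_c\varrho_{c,a}\le W$ for some $c\ne a$.*

*(b) $W_{c,a}\le W$ for all distinct $a,c\in\mathcal S$.*

*(c) $\Gamma_c\le W$ for all $c\in\mathcal S$. If $\mathcal S$ is empty, $\Gamma_c\le W$ for some $c$.*

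*Then there is $C_0=C_0(K)$ such that, whenever $0<C_0\varepsilon\le\delta\le1$,*
$$\log N\big(\{\|X\|\le1,\ e(X)\le\varepsilon\},\delta\big)\le CW\log^2d\,\log(2/\delta).$$

### C.1. Proof Sketch and Conventions

We describe approximations to the column spaces of all slices. For modes outside $\mathcal S$ this is done directly. For modes in $\mathcal S$ we store the large entries of a few sampled fibers. At each position, this can fail only for the mode whose fiber has the largest norm. Hence some $K-1$ modes are described well enough to place a fixed share of the energy in a small subspace.

Fix a small $\eta=\eta(K)>0$. Constants in $O(\cdot)$ depend only on $K$, while $C$ may depend on $\eta$. Until the end of Appendix C.2, assume $\|X\|=1$ and $e(X)\le\eta$.

Put $t_a=\lceil2r_a/\eta^2\rceil$. A *mode-$a$ projector* $Q$ is given by subspaces $V_l\subset\mathbb R^{n_a}$, $l\in[n_{a-1}]$, of dimension at most $t_{a-1}$. It projects each mode-$a$ fiber with $i_{a-1}=l$ orthogonally onto $V_l$.

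A *record of length $\ell$* is a list of at most $\ell$ numbers of magnitude at most $d^C$. Each is rounded to a multiple of $d^{-C'}$, for a large constant $C'$, and has a label from a fixed set of size $d^C$. There are at most $\exp(C\ell\log d)$ such records.

### C.2. Technical Lemmas

**Lemma C.2** (Sampling a projection). *Let $P$ be an orthogonal projection of rank at most $k$ on $\mathbb R^N$, and let $Y$ have $N$ rows. There is a matrix $S$ with at most $t=\lceil2k/\eta^2\rceil$ nonzero columns such that $\|S\|_{\rm op}\le2N$ and $\|SY-PY\|\le\eta\|Y\|$.*

*Proof.* Choose a distribution with $\pi_j\ge P_{jj}/(2k)+1/(2N)$. Let $S$ be the average of $t$ independent copies of $Pe_je_j^\top/\pi_j$, with $j\sim\pi$. Then $\mathbb ES=P$, $\|S\|_{\rm op}\le 2N$, and
$$\mathbb E\|SY-PY\|^2\le t^{-1}\sum_jP_{jj}\|e_j^\top Y\|^2/\pi_j\le\eta^2\|Y\|^2.\qquad\square$$

**Lemma C.3** (Derived ranks). *For $c\ne a$ there is $X'$ with $\|X-X'\|=O(\eta)$ such that, for each value of $i_c$, the mode-$a$ fibers of $X'$ span a space of dimension at most $C\varrho_{c,a}$.*

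*Proof.* Say that a tensor has property $(b,B,k)$ if, for each value of $i_b$, its unfolding with row modes $B\not\ni b$ has rank at most $k$. Truncating slices gives a tensor within $\eta$ of $X$ with property $(b,\{b+1\},r_b)$.

Suppose that $X'$ has property $(b+1,B,k)$, that $b\notin B$, and that $\|X-X'\|=O(\eta)$. For each $i$, let $P_i$ project onto the top $r_b$ left singular vectors of $X_{b,i}$. Apply Lemma C.2 to $P_i$ and $X'_{b,i}$, and define $X''_{b,i}=S_iX'_{b,i}$. Then $\|X-X''\|=O(\eta)$.

For fixed $i_b=i$, the tensor $X''$ is a sum of at most $t_b$ terms $(S_ie_j)\otimes X'(i_b=i,i_{b+1}=j)$. It therefore has both properties $(b,B,t_bk)$ and $(b,B\cup\{b+1\},t_bk)$.

If $c\ne a+1$, start from $(a-1,\{a\},r_{a-1})$ and move backwards to $c$, keeping $B$ fixed. If $c=a+1$, start from $(a-2,\{a-1\},r_{a-2})$ and enlarge $B$ at every step. At the end, the only column mode is $a$. $\square$

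**Lemma C.4** (Direct description). *If $a\notin\mathcal S$, a record of length $CW$ specifies a mode-$a$ projector $Q$ with $\|X-QX\|=O(\eta)$.*

*Proof.* Let $U_l$ contain the top $\min(r_{a-1},n_a)$ left singular vectors of $X_{a-1,l}$. In the first case of (a), record all $U_l$ and take their ranges.

In the second case, Lemma C.3 gives a matrix $B$ with at most $Cn_c\varrho_{c,a}$ orthonormal columns such that applying $BB^\top$ in mode $a$ moves $X$ by $O(\eta)$. The matrices $B(B^\top U_l)U_l^\top X_{a-1,l}$ then approximate the slices with total error $O(\eta)$. Record $B$ and all $B^\top U_l$, and let $V_l$ be the range of the product of the rounded factors.

In both cases rounding adds an error of at most $\eta$. $\square$

The next lemma is the main step. We write $X|_\Omega$ for $X$ with its entries outside $\Omega$ set to zero.

**Lemma C.5** (Refinement). *Let $c\ne a$. Let $E$ be the set of positions whose mode-$a$ fiber in $X$ has norm at most that of their mode-$c$ fiber. There is a set $\Omega$ with $\|X|_{E\setminus\Omega}\|\le\eta$ and the following property. For every mode-$a$ projector $Q$, with residual $R=X-QX$, a record of length $CW_{c,a}\log d$ together with $Q$ specifies a mode-$a$ projector $Q'$ with*
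$$\|X-Q'X\|\le\|R|_{\Omega^c}\|+O(\eta).$$

*Proof.* Write $X(i,j,k)$, where $i=i_a$, $k=i_c$, and $j$ collects the other indices. Denote mode-$a$ fibers by $x_{jk}$. Abbreviate $\varrho=\varrho_{c,a}$ and $r'=r'_{c,a}$.

**Step 1: Two projections that nearly fix $X$.** By Lemma C.3 there are orthogonal projections $P_k$ of rank at most $C\varrho$, acting on the index $j$, whose direct sum $P$ satisfies $\|X-PX\|=O(\eta)$. Let $\pi_{jk}$ be the least integer power of $2$ that is at least
$$\min\{1,\ \eta^{-2}P_k(j,j)+d^{-K}\}.$$
Then $\sum_j\pi_{jk}\le C\varrho$, and $\pi_{jk}$ takes at most $C\log d$ values.

For each $j$, split the indices $k$ into classes according to the value of $\pi_{jk}$. The matrices $X(\cdot,j,\text{class})$ are, up to transposition, disjoint submatrices of the slices of one orientation. That orientation is $c-1$ if $c\ne a+1$, and $a-1$ otherwise. So their total distance from matrices of rank $r'$ is at most $\eta$.

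Let $P'_j$ act on $k$ as the direct sum, over the classes, of the projections onto the top $r'$ right singular vectors. The direct sum $P'$ of the $P'_j$ satisfies $\|X-P'X\|\le\eta$. By construction,
$$P'_j(k,k')\ne0\ \Longrightarrow\ \pi_{jk}=\pi_{jk'}.\tag{4}$$
Put $\pi'_{jk}=\min\{1,\eta^{-2}P'_j(k,k)+1/d\}$. Then $\sum_k\pi'_{jk}\le\Lambda:=Cr'\log d$.

**Step 2: Large entries.** Let
$$\Omega=\{(i,j,k):X(i,j,k)^2>\eta^2\Lambda^{-1}\pi'_{jk}\|x_{jk}\|^2\}.$$
The fiber $(j,k)$ contains at most $\Lambda/(\eta^2\pi'_{jk})$ positions of $\Omega$. On $E\setminus\Omega$,
$$X(i,j,k)^2\le\eta^2\Lambda^{-1}\pi'_{jk}\|X(i,j,\cdot)\|^2 .$$
Summing over $k$, and then over $i,j$, gives $\|X|_{E\setminus\Omega}\|\le\eta$.

**Step 3: Sampling.** Let $Y=QX+R|_\Omega=X-R|_{\Omega^c}$, so $\|Y\|\le2$. Take independent uniform variables $\upsilon_j,\upsilon'_{jk}$ on $[0,1]$, and set
$$\xi_{jk}=\mathbf 1[\upsilon_j\le\pi_{jk}]/\pi_{jk},\qquad\xi'_{jk}=\mathbf 1[\upsilon'_{jk}\le\pi'_{jk}]/\pi'_{jk}.$$
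Let $\xi,\xi'$ act by multiplying fibers, and define $T=P'\xi'Y$ and $Z=P\xi T$. Then
$$\mathbb E\|T-P'Y\|^2=\sum_{j,k}\operatorname{Var}(\xi'_{jk})P'_j(k,k)\|y_{jk}\|^2\le\eta^2\|Y\|^2 .$$
For fixed $k$, the $\xi_{jk}$ are independent of one another and of $T$. The same computation gives $\mathbb E\|Z-PT\|^2\le\eta^2\mathbb E\|T\|^2$. Hence, with probability at least $3/4$, we have $\|Z-PP'Y\|=O(\eta)$, and so
$$\|X-Z\|\le\|R|_{\Omega^c}\|+O(\eta).\tag{5}$$

**Step 4: The record.** Call $(j,k)$ *active* if $\xi_{jk}\ne0$, and a *pivot* if also $\xi'_{jk}\ne0$. By (4), each active fiber of $T$ is a combination of pivot fibers of $Y$ with the same $j$. Record:

- for each pivot, the coordinates of its fiber of $QX$ in a fixed orthonormal basis of $V_l$, and its entries of $R|_\Omega$;
- for each active pair, the coefficients of this combination.

The expected number of recorded values is at most
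$$\sum_{j,k}\pi_{jk}\pi'_{jk}\Big(t_{a-1}+\frac{\Lambda}{\eta^2\pi'_{jk}}\Big)+\sum_{j,k}\pi_{jk}\Lambda\le Cn_c\varrho\,(r_{a-1}+r'\log d).$$
With probability at least $3/4$ the actual number is at most four times this bound. By Chernoff's bound, with probability at least $3/4$ every $k$ has at most $C\varrho\log d$ active indices $j$. Fix an outcome with these two properties and (5).

**Step 5: The new projector.** For each $l$, apply Lemma C.2 to $Z_{a-1,l}^\top$ and the projection onto the top $r_{a-1}$ right singular vectors of $X_{a-1,l}$. This selects at most $t_{a-1}$ fibers of $Z$ with $i_{a-1}=l$. Their spans approximate $X$ with total error at most $\|X-Z\|+\eta+\eta\|Z\|$.

Each selected fiber is a combination of at most $C\varrho\log d$ active fibers of $T$. Record these coefficients too. The total length is at most $CW_{c,a}\log d$.

The selected fibers are polynomials of degree three in the recorded numbers, with at most $d^C$ bounded coefficients. The matrices $S$ have operator norm at most $2d^K$. For large $C'$, rounding therefore adds an error of at most $\eta$. Let $Q'$ be given by the spans of the fibers computed from the rounded record. $\square$

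**Lemma C.6** (A chain of projectors). *Let $Q_a$, $a\ne c$, be mode-$a$ projectors. They determine a subspace $F$ with $\dim F\le C\Gamma_c$ such that, for every tensor $Y$,*
$$\sum_{a\ne c}\|Y-Q_aY\|^2\ge\Big(1-\frac1{4K}\Big)\operatorname{dist}(Y,F)^2 .$$

*Proof.* Take $c=0$ and $\tau=1/(4K^2)$. Let $\Pi_1=Q_1$, viewed as a projection on modes $0,1$. Its rank is at most $n_0t_0$. For $a\ge2$, let $\Pi_a$ be the spectral projection of $\Pi_{a-1}\otimes I+Q_a$, on modes $0,\dots,a$, for the eigenvalues above $1+\tau$.

For two orthogonal projections $\Pi,Q$, the eigenvalues of $\Pi+Q$ above $1$ are $1+\sigma_j(\Pi Q)$, and $\sum_j\sigma_j(\Pi Q)^2=\operatorname{tr}(\Pi Q)$. The partial trace of $Q_a$ over mode $a$ is at most $t_{a-1}I$. Thus
$$\operatorname{rank}\Pi_a\le\tau^{-2}t_{a-1}\operatorname{rank}\Pi_{a-1}.$$
By definition, $(I-\Pi_{a-1}\otimes I)+(I-Q_a)\succeq(1-\tau)(I-\Pi_a)$. Induction gives
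$$\sum_{a\ge1}(I-Q_a)\succeq(1-\tau)^{K-2}(I-\Pi_{K-1}).$$
Let $F$ be the range of $\Pi_{K-1}$. $\square$

### C.3. Proof of Proposition C.1

**Step 1: A list of subspaces.** We claim that there is a list of at most $\exp(CW\log^2d)$ subspaces, each of dimension at most $CW$, such that
$$e(X)\le\eta\|X\|\ \Longrightarrow\ \operatorname{dist}(X,F)^2\le\Big(1-\frac1{4K}\Big)\|X\|^2\ \text{ for some listed }F.\tag{6}$$

Let $\|X\|=1$. For $a\notin\mathcal S$, take $Q_a$ from Lemma C.4. If $\mathcal S\ne\emptyset$, partition the positions into sets $E_c$, $c\in\mathcal S$, according to the mode in $\mathcal S$ whose fiber has the largest norm. Break ties arbitrarily.

Fix $a\in\mathcal S$. For $c\in\mathcal S\setminus\{a\}$, let $\Omega_c$ be the set from Lemma C.5. Start from $Q=0$. While some $c$ has $\|R|_{\Omega_c}\|^2\ge\sqrt\eta$, apply that lemma. Each application lowers $\|R\|^2$ by at least $\sqrt\eta-O(\eta)\ge\sqrt\eta/2$. The process therefore stops within $2/\sqrt\eta$ steps, at a projector $Q_a$.

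Its residual satisfies
$$\|R\|^2=\langle R,X\rangle\le\|R\|\,\|X|_{E_a}\|+O(\eta^{1/4}),$$
because $R$ is small on each $\Omega_c$, and $X$ is small on each $E_c\setminus\Omega_c$. Hence $\|X-Q_aX\|^2\le\|X|_{E_a}\|^2+O(\eta^{1/4})$.

Now choose $c\in\mathcal S$ with $\|X|_{E_c}\|^2\ge1/K$. If $\mathcal S=\emptyset$, take the mode $c$ given by condition (c). For small $\eta$, in both cases,
$$\sum_{a\ne c}\|X-Q_aX\|^2\le1-\frac1{2K}.$$
Lemma C.6 gives (6). The subspace $F$ is determined by $c$ and a bounded number of records of length $CW\log d$. This proves the claim.

**Step 2: Shrinking the radius.** Let $M=(32K)^2$. Replacing each $r_a$ by $(M+1)r_a$ multiplies $W$ by a constant. We use (6) with these larger ranks.

Let $T\subset\{e(X)\le\varepsilon\}$ lie in a ball of radius $\rho\ge4\varepsilon/\eta$. After projecting, we may assume that the center lies in the closed convex hull of $T$. By Maurey's argument, some average $z$ of $M$ points of $T$ is within $2\rho/\sqrt M=\rho/(16K)$ of the center.

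For $X\in T$, the tensor $X-z$ has $e(X-z)\le2\varepsilon$ for the larger ranks. So either $\|X-z\|\le\rho/2$, or (6) applies and
$$\operatorname{dist}(X-z,F)\le\Big(1-\frac1{8K}\Big)\Big(1+\frac1{16K}\Big)\rho\le\Big(1-\frac1{16K}\Big)\rho .$$
Take a $\rho/(32K)$-net of the ball of radius $2\rho$ in every listed $F$, and translate it by $z$. Together with one ball centered at $z$, this covers $T$ by $\exp(CW\log^2d)$ balls of radius $(1-\frac1{32K})\rho$.

Start from $\rho=1$ and repeat until $\rho\le\delta$. This takes $O(\log(2/\delta))$ rounds, and proves the proposition with $C_0=4/\eta$. $\square$

## D. Proof of Theorem 3.3

### D.1. The Bound for One Box

**Lemma D.1.** *Let $1\le r\le s\le d$. Suppose that $n_a\le s$ and $r_a\le\min\{r(s/n_a)^\gamma,n_{a+1}\}$ for all $a$. If $K=3$, suppose also that $r_a\le n_{a+2}$. Then, for $\varepsilon\ge d^{-C}$,*
$$\log N\big(\{\|X\|\le1,\ e(X)\le\varepsilon\},C_0\varepsilon\big)\le CH(s,r)\log^3d .$$

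*Proof.* We may assume $C_0\varepsilon\le1$. Put $D=s/r$. If $D<2$, the ambient dimension is at most $2^KH$, and the volume bound suffices. Otherwise write $n_a=rD^{x_a}$ and $r_a=rD^{y_a}$. These exponents may be negative. They satisfy
$$x_a\le1,\qquad y_a\le\gamma(1-x_a),\qquad y_a\le x_{a+1}.\tag{7}$$
Every product considered below has at most $K$ factors. It is therefore at most $H$ if its *exponent*, the sum of the corresponding $x$'s and $y$'s, is at most $\kappa$.

**Condition (c) for empty $\mathcal S$.** Let $v=\min_c(x_c-y_{c-1})\ge0$. The smallest $\Gamma_c$ has exponent $v+\sum_ay_a$. Summing $y_a\le\gamma(1-v-y_{a-1})$ over $a$ bounds this by
$$v+(1-v)\frac{K\gamma}{1+\gamma},$$
which is at most $\kappa$ when $v\le1$. When $v>1$, each $y_a\le1-v$, so the exponent is at most $1$.

**Case 1: $\gamma\ge1$, $K\ge4$.** Take $\mathcal S=\emptyset$. Since $x_{a-1}\le1-y_{a-1}/\gamma$ and $y_{a-1}\le1$,
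$$x_a+x_{a-1}+y_{a-1}\le3-\frac1\gamma\le\frac{4\gamma}{1+\gamma}\le\kappa .$$
The middle inequality is equivalent to $(\gamma-1)^2\ge0$. Proposition C.1 applies.

**Case 2: $\gamma\ge1$, $K=3$.** Choose $a$ with $n_a$ largest. Truncate the slices of orientation $a$ to rank $r_a$ and round their factors. This gives entropy at most $Cn_a^2r_a\log d$. Since $y_a\le\min\{x_a,\gamma(1-x_a)\}$, the exponent $2x_a+y_a$ is at most $\max\{2,3\gamma/(1+\gamma)\}=\kappa$.

**Case 3: $\gamma<1$.** Put $\mu=1-\gamma$. Then $x_a+y_a\le1$ for all $a$, and $g\le\mu^{K-2}$.

To decide whether a mode belongs to $\mathcal S$, relabel cyclically so that it is mode $0$. Write $Y_j=y_j+\dots+y_{K-1}$ and $Y_K=0$. Put the mode in $\mathcal S$ if
$$x_0>1-g\qquad\text{and}\qquad x_j+Y_j>1-g\quad(3\le j\le K-1).\tag{8}$$

*Condition (a).* If the first inequality of (8) fails, $n_0n_{K-1}r_{K-1}$ has exponent at most $2-g$. If it fails at $j$, both terms of $(n_0+n_{K-1}r_{K-1})n_j\varrho_{j,0}$ have exponent at most $2-g$.

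*Consequences of $0\in\mathcal S$.* By (7) and (8), $y_j\le\gamma(g+Y_j)$, that is,
$$g+Y_j\le(g+Y_{j+1})/\mu\qquad(3\le j\le K-1).\tag{9}$$
It follows that
$$y_0\le\gamma g,\qquad Y_j\le g(\mu^{3-K}-1)\ \ (3\le j\le K),\qquad y_{K-1}\le\gamma g/\mu\ \text{ if }K\ge4.\tag{10}$$
We also claim that
$$\min(0,x_1)+y_1+\dots+y_{K-2}\le1-g.\tag{11}$$
Let $z=\min(0,x_1)+y_1$. By (7), $z\le\gamma$ and $z\le x_2$. This proves (11) for $K=3$.

For $K\ge4$, we have $z+y_2\le z+\gamma(1-z)\le1-\mu^2$. By (9),
$$Y_3-Y_{K-1}\le(\mu^{4-K}-1)(g+Y_{K-1})\le(\mu^{4-K}-1)g/\mu .$$
By the definition of $g$, these two bounds add up to exactly $1-g$. This proves (11).

*Condition (c).* By (7), $x_0+y_0\le1+\min(0,x_1)$. With (11), this shows that $\Gamma_0$ has exponent at most $2-g$.

*Condition (b).* Let $a=0$ and $c$ both belong to $\mathcal S$.

If $c=1$, two terms of $W_{1,0}$ equal $\Gamma_1$. The third has exponent at most $1+y_1+\dots+y_{K-2}$. Since $x_1>0$, this is at most $2-g$ by (11).

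If $c\ge2$ and $K\ge4$, each term has exponent at most $1+Y_{c+1}+y$, where $y$ is one of $y_{c-1},y_{K-1},y_c$. Applying (10) to modes $0$ and $c$ gives $y\le\gamma g/\mu$. The exponent is then at most
$$1-g+g(\mu^{3-K}+\gamma/\mu)\le1-g+g\mu^{2-K}\le2-g .$$

If $c=2$ and $K=3$, the exponents are $x_2+2y_2$ and $x_2+y_2+y_1$. The first is at most $1+\gamma=2-g$ by (10). For the second, $y_2\le x_1$ gives $x_2+y_2\le1+\min(0,x_1)$, and (11) applies.

Proposition C.1 now applies with $W=3H$. $\square$

### D.2. Proof of Part I

Let $X\in\mathbf B$, so that $\|X\|\le1$. In each mode, sort the indices so that $w_{a,i}=\|X_{a,i}\|_{S_q}$ is nonincreasing. Then $w_{a,i}^{2-p}\le i^{-\alpha}$.

If $s<d$, then $r=1$. Deleting all slices with $i>s$ removes energy at most $s^{-\alpha}\sum w_{a,i}^p\le1/u$. In all cases there are at most $d^{Ks}$ choices for the ordered lists of retained indices, and $s\le H$.

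Split the retained indices of each mode into groups $n\le i<2n$, where $n\le s$ is a power of two. Give such a group the rank $k=\lfloor r(s/n)^\gamma\rfloor\ge1$. By (2), a slice in the group satisfies
$$\sum_{j>k}\sigma_j(X_{a,i})^2\le w_{a,i}^2\,n^\alpha/u\le w_{a,i}^p/u .$$

Products of groups divide the tensor into $J\le C\log^Kd$ boxes. Pad them with zeros to sides $n$. Reduce any rank that exceeds a dimension of the corresponding slices, which does not change $e$. Each box then satisfies the hypotheses of Lemma D.1. Restricting the best approximations of the full slices shows that $\sum_{\rm boxes}e^2\le1/u$.

For each box, let $\varepsilon$ be the least multiple of $(uJ)^{-1/2}$ exceeding its value of $e$. There are at most $(J+1)^J$ possible lists of these numbers, and $\sum\varepsilon^2\le4/u$. For each list, take the product of the covers from Lemma D.1. It has radius at most $2C_0u^{-1/2}$ and log-cardinality at most $CJH\log^3d$. The union over all lists of indices and of values $\varepsilon$ proves Part I. $\square$

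### D.3. Proof of Part II

By (3), it suffices to find a support of size at least $cH$ such that, in each orientation,
$$(\text{number of nonzero slices})^\gamma\times(\text{largest possible slice rank})\le s^\gamma r.\tag{12}$$
All sizes below are at least one. Rounding them down preserves (12) and loses a constant factor.

**The term $K\gamma/(1+\gamma)$.** Take a cube of side $(s^\gamma r)^{1/(1+\gamma)}$. This settles $K\ge4$, $\gamma\ge1$, where this term is the larger one.

**The term $2-g$ for $K=3$.** Take a box with sides $s$, $r$ and $b=r(s/r)^{\min(\gamma,1)}$. Its orientations have $s$ slices of rank at most $r$, then $r$ slices of rank at most $b$, then $b$ slices of rank at most $r$. So (12) holds, and the volume is $r^3(s/r)^{2-g}$.

**The term $2-g$ for $K\ge4$, $\gamma<1$, $r=1$.** Put $\mu=1-\gamma$ and $y=\gamma g/\mu\le\gamma$. Define $x_3=1-\mu^2-y$ and $x_{j+1}=x_j+\gamma(1-x_j)$. The definition of $g$ gives
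$$1-x_{K-1}=\mu^{K-4}(\mu^2+y)=g/\mu=y/\gamma .$$

Let labels $i,w,v_2,v_3$ take $s,\ s^y,\ s^{\gamma-y},\ s^{\gamma\mu}$ values, respectively. For $3\le j\le K-2$, let $v_{j+1}$ take $s^{\gamma(1-x_j)}$ values. The support consists of all positions
$$\big(i,\ 1,\ (w,v_2),\ (v_2,v_3),\ \dots,\ (v_2,\dots,v_{K-1})\big).$$
Its slices obey the following bounds.

| Orientation | Nonzero slices | Each slice has at most |
|---|---|---|
| $0$ | $s$ | one nonzero row |
| $1$ | $1$ | $s^\gamma$ nonzero rows |
| $2$ | $s^\gamma$ | $s^{\gamma\mu}$ nonzero rows |
| $3\le j\le K-2$ | $s^{x_j}$ | $s^{\gamma(1-x_j)}$ nonzero rows |
| $K-1$ | $s^{x_{K-1}}$ | $s^y$ nonzero columns |

Each line satisfies (12), and each mode uses at most $s$ indices. The support has size $s^{1+y+x_{K-1}}=s^{2-g}$. $\square$

## E. Proofs of Theorems 4.1 and 5.1

### E.1. Proof of Theorem 4.1

Along the admissible pairs, $uH$ increases continuously from $1$ to $d^{K+\alpha+\beta}$. So $(s,r)$ exists and is unique, and $r=1$ when $R^2/\sigma^2\le d^{\alpha+\kappa}$. Note that $R^2/u=\sigma^2H$.

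For the upper bound, apply (T4) to the net of $R\mathbf B$ given by Theorem 3.3(I).

For the lower bound, Theorem 3.3(II) shows that $R\mathbf B$ contains a Euclidean ball of radius $c\sigma\sqrt H$ and dimension at least $cH$. It therefore contains a cube of dimension $\lceil cH\rceil$ and side $c'\sigma$. Apply (T4) again. $\square$

### E.2. Two Lemmas for Recovery

From now on $u=d^\alpha r^\beta$. For $A\ge1$, let
$$T_A=\{\Delta:\|\Delta\|=1,\ \|\Delta\|_{p,q}\le A\sqrt u\}.$$

**Lemma E.1** (Gaussian width). $w(T_A)^2\le CA^2m_*\log^{K+5}d$.

*Proof.* Let $C_1\ge1$ be the constant in the radius in Theorem 3.3(I). For $0<t\le1$, put $r_t=r(C_1A/t)^{2/\beta}\ge r$. Then $r_t\le d$ exactly when $t\ge t_0:=C_1A(r/d)^{\beta/2}$. For such $t$, that theorem with the pair $(d,r_t)$ gives
$$t^2\log N(T_A,t)\le CA^2(r/r_t)^\beta H(d,r_t)\log^{K+3}d .$$
The factor $(r/r_t)^\beta H(d,r_t)$ is monotone in $r_t\in[r,d]$. Its endpoint values are $r^K(d/r)^\kappa$ and $r^K(d/r)^{K-\beta}$, and the larger is $m_*$.

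Since $t_0\ge d^{-\beta/2}$, the range $t\ge t_0$ contributes at most $CA\sqrt{m_*}\log^{(K+5)/2}d$ to (T1). For $t<t_0$, use $\log N\le d^K\log(3/t)$. This range contributes at most $Ct_0\sqrt{d^K\log d}\le CA\sqrt{m_*\log d}$. $\square$

**Lemma E.2** (Descent directions). *If $X^*$ is $(r,L)$-regular and $\|X^*+\Delta\|_{p,q}\le\|X^*\|_{p,q}$, then $\|\Delta\|_{p,q}\le C\sqrt u\,\|\Delta\|$.*

*Proof.* Scale so that $\theta=1$, and put $\delta=\|\Delta\|/\sqrt{rd}$. If $\delta\ge1$, then $\|X^*\|\le L\|\Delta\|$. The claim then follows from (3) and the quasi-triangle inequality.

Let $\delta<1$. Index the $Kd$ slices by $x$, and let $B_x=X^*_x+\Delta_x$. Define
$$a_x=\frac{\|X_x^*\|_{S_q}^q}r\in[1,L],\qquad\delta_x=\frac{\|\Delta_x\|}{\sqrt r},\qquad\tau_x=\frac1r\sum_{j>r}\sigma_j(B_x)^q .$$
For $v\ge1$ and $z\ge0$ we have $z^q\ge v^q-|z-v|$. Mirsky's inequality therefore gives
$$\|B_x\|_{S_q}^q/r\ge(a_x-\delta_x)_++\tau_x .$$

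Put $\lambda=p/q$. Let $\psi(\tau)=\tau$ for $\tau\le1$, and $\psi(\tau)=\tau^\lambda$ for $\tau>1$. We claim that
$$\big((a_x-\delta_x)_++\tau_x\big)^\lambda-a_x^\lambda\ge c\,\psi(\tau_x)-C\delta_x.\tag{13}$$
If $\delta_x\le\frac12$, this follows from two facts about $v\in[\frac12,L]$: the map $v\mapsto v^\lambda$ is Lipschitz, and $(v+\tau)^\lambda-v^\lambda\ge c\psi(\tau)$. If $\delta_x>\frac12$, the left side is at least $\psi(\tau_x)-1-L^\lambda$, which also suffices.

Average (13) over $x$. By hypothesis the left side has average at most zero, and the average of $\delta_x$ is at most $\delta$. So the average of $\psi(\tau_x)$ is at most $C\delta$.

Since $\lambda\ge p$, we have $\tau^\lambda\le\psi(\tau)+\psi(\tau)^p$. By Jensen's inequality and $\delta\le\delta^p$, the average of $\tau_x^\lambda$ is at most $C\delta^p$. Writing $B_x'$ for the rank-$r$ truncation of $B_x$, we obtain
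$$\sum_x\|B_x-B'_x\|_{S_q}^p\le Cd\,r^{p/q}\delta^p=C(\sqrt u\,\|\Delta\|)^p .$$

Finally, $\Delta_x=(B_x-B'_x)+(B'_x-X^*_x)$. The second term has rank at most $2r$ and norm at most $2\|\Delta_x\|$. Apply (3) to these terms and use the quasi-triangle inequality. $\square$

### E.3. Proof of Theorem 5.1

**Part I.** Suppose that $X^*+\Delta$ is a minimizer with $\Delta\ne0$. By Lemma E.2, $\Delta/\|\Delta\|\in T_C\cap\ker\mathcal A$. By Lemma E.1 and (T2), this intersection is empty with the stated probability.

**Part II.** By (3), $\Delta=\hat X-X^*$ satisfies $\|\Delta\|_{p,q}\le C\sqrt u\|X^*\|$. If $\|\Delta\|>\delta\|X^*\|$, then $\Delta/\|\Delta\|\in T_{C/\delta}\cap\ker\mathcal A$. This is excluded in the same way.

**Part III.** First we show that every tensor near $X^*$ has a large quasi-norm. Suppose that
$$\|X-X^*\|\le\|X^*\|/(2L)\le\theta\sqrt{rd}/2 .$$
Consider the top $r$ singular values of each slice $X_{0,i}$. By Mirsky's inequality, at least $5rd/9$ of these $rd$ values are at least $\theta/4$. So at least $d/3$ slices contain at least $r/3$ such values. Hence
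$$\|X\|_{p,q}\ge c\,d^{1/p}r^{1/q}\theta\ge c_1\sqrt u\,\|X^*\|.\tag{14}$$

Next we construct a feasible tensor with a smaller quasi-norm. Suppose that $\|X\|_{p,q}^2\le Cu_0\|X\|^2$ on a subspace $F$ of dimension $h$, where $u_0\ge u$. Put $m_1=hu/u_0\le h$, and let $m\le\epsilon m_1$ for a constant $\epsilon\le1/16$.

By (T3), with probability at least $1-2e^{-cm_1}$, the least singular value of $\mathcal A|_F$ is at least $\sqrt h/2$, and $\|\mathcal AX^*\|\le2\sqrt{\epsilon m_1}\|X^*\|$. The least-norm feasible point $X\in F$ then satisfies
$$\|X\|_{p,q}^2\le Cu_0\cdot\frac{16\epsilon m_1}h\|X^*\|^2=16C\epsilon u\|X^*\|^2 .$$
For small $\epsilon$ this is less than $c_1^2u\|X^*\|^2$. By (14), no minimizer lies within $\|X^*\|/(2L)$ of $X^*$.

It remains to choose $F$ with $m_1\ge cm_0$. If $\omega=K-\beta$, take the whole space. By (3) we may use $u_0=d^{\alpha+\beta}$, which gives $m_1=m_*\ge m_0$. If $\omega=\kappa$, take $u_0=u$ and the subspace of Theorem 3.3(II). Use the pair $(d,r)$ when $K=3$, and the pair $(d,1)$ when $K\ge4$. $\square$
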